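# Asymptotically Exact Worst-case Quadratic Loss Bounds for Bounded Labels, and Fast On-line Prediction of Smooth Functions

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study on-line prediction of linear functions in inner product spaces, with quadratic loss and bounded labels. Suppose that the best predictor of norm at most $W$ has total loss at most $E$. For every bounded set of instances we determine the smallest worst-case excess over that loss, to within a factor $1+o(1)$ as $E\to\infty$. The upper bound is deterministic and does not depend on the number of trials. The lower bound uses independent, identically distributed examples.

For functions of $n$ variables with square-integrable mixed derivative, the optimal excess is an explicit constant times $E^{1/3}(\ln E)^{2(n-1)/3}$. We attain it, constant included, in polylogarithmic time per trial with unit-cost real arithmetic. For $n=1$ the algorithm is deterministic and takes time $O(\log t)$ in trial $t$. For $n\ge2$ it is randomized, its running time is amortized, and its guarantees hold in expectation on every sequence fixed in advance.

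**Keywords:** on-line learning, minimax regret, inner product spaces, ridge regression, mixed smoothness.

## 1 Introduction

This paper concerns on-line prediction with quadratic loss. In each trial $t$ of a sequence, an algorithm

- sees an instance $x_t$ from a subset $D$ of a real inner product space,
- announces a prediction $\hat y_t$,
- is told a label $y_t$ and pays $(\hat y_t-y_t)^2$.

Its total loss on a sequence $s$ of examples is compared with
$$L_W(s)=\inf_{\|w\|\le W}L_w(s),\qquad L_w(s)=\sum_t((w,x_t)-y_t)^2 .$$

Cesa-Bianchi, Long and Warmuth [CLW93] showed that if $\|x_t\|\le X$ and $L_W(s)\le E$, then tuned gradient descent loses at most
$$L_W(s)+2WX\sqrt E+(WX)^2. \tag{1.1}$$
Following Faber and Mycielski [FM91], they applied this bound to classes of smooth functions of one or several variables. They also proved matching lower bounds. These use either a set of orthogonal instances that grows with $E$, or a single label larger than $\sqrt E$. They therefore do not determine the cost of noise for a *given* class of functions with bounded labels.

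We determine that cost for every bounded instance set. We also answer, for bounded labels, two questions raised in [CLW93].

- Can the lower bounds be obtained from independent random examples? Asymptotically they can, with the exact leading constant.
- Can a noise-tolerant predictor of smooth functions be about as fast as the $O(\log t)$-time noise-free algorithm of Kimber and Long [KL92]? It can, and with asymptotically optimal loss. In several variables, randomization gives polylogarithmic amortized time.

The closest earlier upper bound is the log-determinant bound of Vovk [Vov01] and Azoury and Warmuth [AW01], extended to kernels in [GKV04]. It grows with the number of trials even when $E$ is fixed. In finite dimension, bounds logarithmic in the best loss appear in [OCG12], and lower bounds with the right leading constant appear in [Vov01, GGHS19]. For general function classes, Rakhlin and Sridharan [RS14] found minimax rates up to logarithmic factors. Mourtada [Mou23] characterized the related problem of Gaussian coding with a fixed design up to constant factors. Our result may be viewed as an on-line counterpart of Pinsker's exact asymptotics for statistical estimation [Pin80].

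## 2 Overview of results

Fix $W,Y>0$ and a set $D$ with $0<X=\sup_{x\in D}\|x\|<\infty$. Define
$$R(E)=\inf_{\rm Alg}\ \sup_{s:\,L_W(s)\le E}\ \big(\mathbf E\,L_{\rm Alg}(s)-L_W(s)\big).$$
The algorithm may be randomized, and $s$ ranges over finite sequences in $D\times[-Y,Y]$ of any length.

Write $x\otimes x$ for the operator $v\mapsto(x,v)x$. For a finitely supported measure $\mu$ on $D$, let $\Sigma_\mu=\sum_x\mu(x)\,x\otimes x$. Put
$$\Gamma(a)=\sup_{\mu(D)=a}\ln\det(I+\Sigma_\mu),\qquad B(E)=\inf_{\lambda>0}\Big[\lambda W^2+Y^2\,\Gamma\Big(\frac{E}{\lambda Y^2}\Big)\Big].$$
The function $\Gamma$ is a fractional version of the maximal information gain of [SKKS10]. Theorems 4.2 and 7.1 show that, for every $D$, $W$ and $Y$,
$$R(E)=(1+o(1))\,B(E)\qquad(E\to\infty). \tag{2.1}$$
The lower bound uses $\lfloor E/Y^2\rfloor$ independent examples from a randomly chosen distribution. Every sequence of length $T$ has $L_W(s)\le TY^2$. Hence the minimax excess loss over $T$ trials is $(1+o(1))B(TY^2)$, for adversarial and for i.i.d. data alike. A single algorithm that knows only $Y$ attains (2.1) for all $D$ and $W$ (Corollary 4.1).

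Next let $\mathrm{SMO}_{W,n}$ be the class of functions on $[0,1]^n$ of the form
$$f(x)=\int_0^{x_1}\!\!\cdots\!\int_0^{x_n}\tilde f(u)\,du,\qquad\|\tilde f\|_2\le W .$$
For this class, Theorem 5.1 gives
$$R(E)=(c_n+o(1))\,(W^2Y^2E)^{1/3}(\ln E)^{2(n-1)/3},\qquad c_n=\frac{3}{\big(2\,(n-1)!\,(3\pi)^{n-1}\big)^{2/3}} . \tag{2.2}$$
Uniformly distributed instances already force this excess loss (Theorem 7.2).

The value (2.2) can be attained quickly when $W$, $Y$ and $E$ are given. For $n=1$, a deterministic algorithm does so in worst-case time $O(\log t)$ in trial $t$ (Theorem 5.2). For each fixed $n$, a randomized algorithm does so in expectation on every fixed sequence, and spends expected time $O(t\log^{4n}(t+E))$ on the first $t$ trials (Theorem 5.3).

Section 3 fixes notation. Section 4 proves the general upper bounds and Section 5 applies them to smooth functions. Section 6 compares our algorithms with earlier ones. The lower bounds are in Section 7, and Section 8 lists open problems.

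## 3 Preliminaries

Dividing the labels by $Y$ replaces $W$ by $W/Y$ and $E$ by $E/Y^2$, and divides both $R$ and $B$ by $Y^2$. We therefore take $Y=1$ from now on. Asymptotic notation treats $D$, $W$ and $n$ as fixed.

For a positive definite operator $A$ we write $\|v\|_A^2=(v,Av)$. Every operator that we invert is a multiple of $I$ plus an operator of finite rank, so the space need not be complete. Running times are in the uniform cost model: an arithmetic operation, a comparison, a square root and a toss of a biased coin each take one step.

For $g>0$ let
$$\Gamma^*(g)=\sup_{a\ge0}\,(\Gamma(a)-ga).$$
This function is nonnegative and nonincreasing.

**Lemma 3.1:** *The function $\Gamma$ is concave, nondecreasing and unbounded, and $0\le\Gamma(a)\le aX^2$. We have $B(E)\le2WX\sqrt E$, and $B(cE)\ge cB(E)$ for $0<c\le1$. If $D$ contains $k$ linearly independent vectors, then $B(E)\ge k\ln E-O(1)$.*

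**Proof.** The map $\Sigma\mapsto\ln\det(I+\Sigma)$ is concave, monotone and at most $\operatorname{tr}\Sigma$. This gives the concavity and monotonicity of $\Gamma$ and the upper bounds on $\Gamma$ and $B$. Concavity gives $\Gamma(ca)\ge c\Gamma(a)$, and hence $B(cE)\ge cB(E)$. Equal masses on $k$ independent vectors give $\Gamma(a)\ge k\ln(c'a)$ for some $c'>0$. So $\Gamma$ is unbounded, and $B(E)\ge k\ln E+\inf_\lambda[\lambda W^2+k\ln(c'/\lambda)]$. □

## 4 Upper bounds for thresholded ridge regression

### 4.1 The basic bound

Ridge regression satisfies a bound of the form (1.1). The forecaster of [Vov01, AW01] shrinks every ridge prediction toward zero and satisfies a log-determinant bound. Algorithm **TR** shrinks only when the leverage $h_t$ of the instance exceeds a threshold.

> **Algorithm TR.** Input: $\lambda>0$ and $0<\nu<1$. On each trial $t$:
>
> 1. Let $A_t=\lambda I+\sum_{i<t}x_i\otimes x_i$ and $w_t=A_t^{-1}\sum_{i<t}y_ix_i$.
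> 2. Let $p_t=(w_t,x_t)$, $\ \ell_t=(x_t,A_t^{-1}x_t)$ and $h_t=\ell_t/(1+\ell_t)$.
> 3. Predict $\hat y_t=p_t\min\{1,(1-h_t)/(1-\nu)\}$.

Figure 4.1: Algorithm **TR**. (See Theorems 4.1 and 4.2.)

The following identity is known; see [ZK10].

**Lemma 4.1:** $\sum_t(1-h_t)(y_t-p_t)^2=\min_w[\lambda\|w\|^2+L_w(s)]$.

**Proof.** Let $F_t(w)=\lambda\|w\|^2+\sum_{i<t}((w,x_i)-y_i)^2$, so that $F_t(w)=\min F_t+\|w-w_t\|_{A_t}^2$. If $x_t\neq0$, then
$$\min\{F_t(w):(w,x_t)=z\}=\min F_t+(z-p_t)^2/\ell_t. \tag{4.1}$$
Adding $(z-y_t)^2$ and minimizing over $z$ gives $\min F_{t+1}-\min F_t=(1-h_t)(y_t-p_t)^2$. This also holds when $x_t=0$. Now sum over $t$. □

**Theorem 4.1:** *For every sequence $s$ in $D\times[-1,1]$ and every $w$,*
$$(1-\nu)L_{\bf TR}(s)\le L_w(s)+\lambda\|w\|^2+\Gamma^*(\lambda\nu).$$

**Proof.** We claim that in each trial
$$(1-\nu)(y_t-\hat y_t)^2-(1-h_t)(y_t-p_t)^2\le(h_t-\nu)_+\,y_t^2 . \tag{4.2}$$
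This is clear if $h_t\le\nu$. Otherwise the terms linear in $y_t$ cancel, and the left side equals
$$(h_t-\nu)\Big(y_t^2-\frac{1-h_t}{1-\nu}\,p_t^2\Big).$$

Let $S=\{t:h_t>\nu\}$. For $t\in S$, define $\ell'_t$ like $\ell_t$, but using only the earlier trials that belong to $S$. Then $h_t\le\ln(1+\ell_t)\le\ln(1+\ell'_t)$. By the determinant formula for a rank-one update,
$$\sum_{t\in S}h_t\le\ln\det\Big(I+\lambda^{-1}\sum_{t\in S}x_t\otimes x_t\Big)\le\Gamma(|S|/\lambda).$$
Thus $\sum_t(h_t-\nu)_+\le\Gamma(|S|/\lambda)-\nu|S|\le\Gamma^*(\lambda\nu)$. Sum (4.2) and apply Lemma 4.1. □

With $\lambda=X\sqrt E/W$ and $\nu=X^2/(\lambda+X^2)$, the threshold is never exceeded. In that case (4.2) and Lemma 4.1 give exactly (1.1), even for unbounded labels.

### 4.2 Tuning $\lambda$ and $\nu$

**Lemma 4.2:** *For each $E>0$ the function $a\mapsto EW^2/a+\Gamma(a)$ has a minimizer $a_E$. The numbers $\lambda_E=E/a_E$ and $\nu_E=W^2/a_E$ satisfy*
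$$\lambda_EW^2+\nu_EE+\Gamma^*(\lambda_E\nu_E)=B(E),\qquad\lambda_EW^2=\nu_EE\le B(E)/2 .$$

**Proof.** The function is continuous and tends to infinity at both ends of $(0,\infty)$. Its minimum is $B(E)$. Put $g=EW^2/a_E^2=\lambda_E\nu_E$. Minimality gives $\Gamma'_-(a_E)\le g\le\Gamma'_+(a_E)$, and concavity then forces $\Gamma'(a_E)=g$. Hence $\Gamma^*(g)=\Gamma(a_E)-ga_E$. Both claims follow from $ga_E=\lambda_EW^2=\nu_EE$ and $\Gamma^*\ge0$. □

**Theorem 4.2:** *Let $E\ge4(WX)^2$, and run* **TR** *with $\lambda_E$ and $\nu_E$. For every sequence $s$ in $D\times[-1,1]$ with $L_W(s)\le E$,*
$$L_{\bf TR}(s)\le L_W(s)+B(E)+4(WX)^2 .$$

**Proof.** For any parameters, Theorem 4.1 gives
$$L_{\bf TR}(s)-L_W(s)\le\frac{\lambda W^2+\nu E+\Gamma^*(\lambda\nu)}{1-\nu}. \tag{4.3}$$
For the tuned parameters the numerator is $B=B(E)$, and $\nu_E\le B/(2E)\le1/2$. So the right side is at most $B+2\nu_EB\le B+B^2/E\le B+4(WX)^2$. □

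### 4.3 Predicting when only the range of the labels is known

**Corollary 4.1:** *There is a deterministic algorithm, depending on none of $D$, $W$ and $E$, whose loss is at most $L_W(s)+(1+o(1))B(E)$ on all sequences in $D\times[-1,1]$ with $L_W(s)\le E$.*

**Proof.** Given countably many experts with prior weights $\pi_i$, and labels in $[-1,1]$, the aggregating algorithm loses at most $2\ln(1/\pi_i)$ more than expert $i$ [Vov01]. Apply it to the copies of **TR** with $\lambda=e^{\sqrt i}$ and $\nu=e^{-\sqrt j}$ for $i,j\ge1$. Clip their predictions to $[-1,1]$, and take weights proportional to $(ij)^{-2}$.

For large $E$, consider the smallest grid values with $\lambda\ge\lambda_E$ and $\nu\ge\max\{\nu_E,1/E\}$. Ratios of consecutive grid values tend to 1, and $\nu_E\to0$. So for each $\epsilon>0$ we eventually have $\lambda\le(1+\epsilon)\lambda_E+O_\epsilon(1)$ and $\nu\le(1+\epsilon)(\nu_E+1/E)$. Since $\Gamma^*$ is nonincreasing, (4.3) is at most $(1+o(1))B(E)$. Both indices are $O(\ln^2E)$, so aggregation costs $O(\ln\ln E)$. By Lemma 3.1 this is $o(B(E))$. □

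### 4.4 Sparse instances

In this subsection $D$ consists of finitely supported vectors of $\ell^2$ with norm at most 1. Ridge regression is slow even on sparse instances, because $A_t^{-1}x_t$ is dense. Algorithm **LR** (lazy ridge) therefore collects its updates in a vector $u$ and applies them only at rare random times.

Between those times, it estimates the effect of the pending updates with one random vector $g$, in the manner of [Hut89]. It also overweights this estimate slightly, and the resulting gain pays for the variance. The operator $A$ is built from instances sampled according to their leverage, as in [CMP16, CLV17].

> **Algorithm LR.** Input: $0<\delta\le1/4$, $\ \epsilon=\delta/40$, $\ \lambda\ge1/\epsilon$ and $0<\nu\le\epsilon$.
>
> To *draw $g$* is to set $g=C\xi$, where $CC^{\top}=A^{-1}$ and $\xi$ is a fresh sequence of independent random signs. Start with $A=\lambda I$ and $w=u=0$, and draw $g$. On each trial, with instance $x$:
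>
> 1. Let $h=(x,A^{-1}x)$ and $\kappa=(1+2\delta)(h-\nu)_+$. Let $p$ be $(w,x)$ clipped to $[-1,1]$.
> 2. Predict $\hat y=(1-\kappa)p+(1+\delta)(g,u)(g,x)$.
> 3. Get $y$. Let $r=y-p$, and set $u\leftarrow u+rx$.
> 4. With probability $h/\epsilon$, *flush*:
>    - (a) Set $w\leftarrow w+A^{-1}u$ and $u\leftarrow0$.
>    - (b) If $h>\nu$, *retain* $x$ with weight $\omega=\epsilon/h$: set $A\leftarrow A+\omega\,x\otimes x$, and then $w\leftarrow w+\omega\,(p-(w,x))A^{-1}x$.
>    - (c) Draw $g$.

Figure 4.2: Algorithm **LR**. (See Theorems 4.3 and 5.3.)

Note that $h\le1/\lambda\le\epsilon$, so step 4 is well defined and $\kappa\le1/4$. The factor $C$ is specified in Lemma 4.4. It equals $\lambda^{-1/2}I$ outside a finite block, so the inner products with $g$ are finite sums.

Fix a sequence of examples and a vector $w^*$. We measure progress by
$$\Phi=\|w^*-w-A^{-1}u\|_A^2+\delta\|u\|_{A^{-1}}^2 .$$

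**Lemma 4.3:** *In every trial, conditionally on the earlier coin tosses of step 4,*
$$(1-(1+4\delta)\nu)\,\mathbf E(y-\hat y)^2+\mathbf E\,\Delta\Phi\le(y-(w^*,x))^2+\kappa .$$

**Proof.** Let $f=(w^*,x)$, $b=(x,A^{-1}u)$ and $U=\|u\|^2_{A^{-1}}$, all evaluated at the start of the trial. Since $|y|\le1$, we have $r((w,x)-p)\le0$. So step 3 changes $\Phi$ by
$$-2r(f-(w,x))+(1+\delta)(2rb+r^2h)\le-2r(f-p)+(1+\delta)(2rb+r^2h).$$

Step 4(a) lowers $\Phi$ by $\delta\|u+rx\|^2_{A^{-1}}\ge\delta(U/2-r^2h)$. Step 4(b) moves $w$ to the minimizer of
$$v\mapsto\|v-w\|_A^2+\omega((v,x)-p)^2 .$$
This function is nonnegative, and its quadratic part is given by the new operator. Evaluating it at $w^*$ shows that step 4(b) raises $\Phi$ by at most $\omega(f-p)^2$.

A flush has probability $h/\epsilon\le1$, and $-2r(f-p)+(f-p)^2=(y-f)^2-r^2$. Therefore
$$\mathbf E\,\Delta\Phi\le(y-f)^2-r^2+2(1+\delta)rb+(1+2\delta)r^2h-20hU. \tag{4.4}$$

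The variables $A$, $C$, $w$ and $u$ do not depend on the random signs. So $(g,u)(g,x)=(\xi,C^\top u)(\xi,C^\top x)$ has mean $b$ and second moment at most $3hU$. For $\rho=\hat y-p$ it follows that
$$\mathbf E\rho=(1+\delta)b-\kappa p,\qquad\mathbf E\rho^2\le10hU+2\kappa^2p^2 .$$
Adding $\mathbf E(y-\hat y)^2=r^2-2r\,\mathbf E\rho+\mathbf E\rho^2$ to (4.4) gives
$$\mathbf E(y-\hat y)^2+\mathbf E\,\Delta\Phi\le(y-f)^2+(1+2\delta)r^2h+2\kappa rp+\mathbf E\rho^2-20hU .$$
Since $r^2\le(1+\delta)(y-\hat y)^2+(1+1/\delta)\rho^2$ and $\nu\le\delta/40$,
$$(1+2\delta)r^2h\le\kappa r^2+(1+2\delta)\nu r^2\le\kappa r^2+(1+4\delta)\nu\,\mathbf E(y-\hat y)^2+\mathbf E\rho^2 .$$
Finally, $2\mathbf E\rho^2\le20hU+\kappa p^2$ and $\kappa(r^2+2rp+p^2)=\kappa y^2\le\kappa$. □

**Theorem 4.3:** *For every fixed sequence $s$ in $D\times[-1,1]$ and every $w^*$,*
$$(1-(1+4\delta)\nu)\,\mathbf E\,L_{\bf LR}(s)\le L_{w^*}(s)+\lambda\|w^*\|^2+(1+3\delta)\,\Gamma^*\Big(\frac{\lambda\nu}{1+\epsilon}\Big).$$

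**Proof.** Let $m$ be the number of retained instances and $\Omega$ their total weight. Each retention multiplies $\det(A/\lambda)$ by $1+\omega h=1+\epsilon$. So at all times
$$\epsilon m\le(1+\epsilon)\,m\ln(1+\epsilon)\le(1+\epsilon)\,\Gamma(\Omega/\lambda). \tag{4.5}$$
An instance with $h>\nu$ is retained with probability $1/\omega$. Hence
$$\mathbf E\sum_t(h_t-\nu)_+=\mathbf E[\epsilon m-\nu\Omega]\le(1+\epsilon)\,\Gamma^*\Big(\frac{\lambda\nu}{1+\epsilon}\Big).$$
Now sum Lemma 4.3 over the trials. The potential starts at $\lambda\|w^*\|^2$ and is never negative, and $(1+2\delta)(1+\epsilon)\le1+3\delta$. □

**Lemma 4.4:** *Suppose that each of the first $t$ instances has at most $q$ nonzero coordinates, where $q\ge\log_2(t+1)$. Then these trials take time $O(q^2)$ each, plus $O((m+1)^2q^2)$ for each flush, where $m$ is the number of instances retained so far.*

**Proof.** Let $S$ be the union of the supports of the retained instances, so $|S|\le mq$. Outside the block $S\times S$ we have $A^{-1}=\lambda^{-1}I$ and $C=\lambda^{-1/2}I$. Keep these two blocks in arrays, and keep $S$, $w$, $u$ and $g$ in balanced search trees. Draw each coordinate of $g$ outside $S$ when it is first needed, and maintain the scalar $(g,u)$. Steps 1–3 then take time $O(q^2)$.

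On a retention, enlarge $S$ and update $A^{-1}$ by the Sherman–Morrison formula. Replace $C$ by $C(I-\beta vv^\top/h)$, where $v=C^\top x$ and $\beta=1-(1+\epsilon)^{-1/2}$. This preserves $CC^\top=A^{-1}$. A flush thus consists of a constant number of rank-one updates and matrix–vector products on $S$, together with work on the coordinates outside $S$ touched since the last flush. Charge the latter work to the trials that touched them. □

## 5 Application to classes of smooth functions

Let $\chi_x\in L^2([0,1]^n)$ be the indicator of the box $[0,x_1]\times\dots\times[0,x_n]$. Every $f\in\mathrm{SMO}_{W,n}$ satisfies $f(x)=(\tilde f,\chi_x)$. So, as in [FM91, CLW93], the problem is linear prediction on $D=\{\chi_x:x\in[0,1]^n\}$, and $X=1$.

### 5.1 The optimal excess loss

**Lemma 5.1:** *As $a\to\infty$,*
$$\Gamma(a)=(1+o(1))\,\frac{\sqrt a\,(\ln a)^{n-1}}{(2\pi)^{n-1}(n-1)!}.$$

**Proof.** Let $\sigma_k=(\pi k)^{-2}$ for $k\ge1$, and let $\sigma_0=\sigma_{-1}=1$. For a multi-index $k$ put $\sigma_k=\prod_i\sigma_{k_i}$. We first show that
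$$S_n(a):=\sum_{k_1,\dots,k_n\ge1}\ln(1+a\sigma_k)\ \le\ \Gamma(a)\ \le\sum_{k_1,\dots,k_n\ge-1}\ln(1+a\sigma_k). \tag{5.1}$$

The nonzero eigenvalues of $\int\chi_x\otimes\chi_x\,dx$ are those of the Brownian sheet kernel $\prod_i\min\{x_i,x'_i\}$. They are $\prod_i(\pi(k_i-\frac12))^{-2}\ge\sigma_k$, for $k_i\ge1$. Uniform measures on fine grids approximate this operator in trace norm, because $x\mapsto\chi_x$ is continuous. This proves the left inequality.

For the right inequality we linearize at a nearly optimal design, as in [KW60]. In one variable, use the orthonormal basis $1,\sqrt2\cos(\pi ku)$. The squared coefficients of $\chi_x$ are $b_0(x)=x^2$ and $b_k(x)=\sigma_k(1-\cos2\pi kx)$. For $\alpha>0$ and $0\le x\le1$,
$$\sum_{k\in\mathbf Z}\frac{\cos2\pi kx}{(\pi k)^2+\alpha}=\frac{\cosh(\sqrt\alpha\,(1-2x))}{\sqrt\alpha\,\sinh\sqrt\alpha}>0 .$$
So the part of this sum with $k\ge1$ is at least $-1/(2\alpha)$. It is also at least $-\sum_{k\ge1}\sigma_k=-1/6$, and therefore at least $-1/(1+\alpha)$. It follows that
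$$\sum_{k\ge0}\frac{b_k(x)}{1+\alpha\sigma_k}\le\sum_{k\ge-1}\frac{\sigma_k}{1+\alpha\sigma_k}. \tag{5.2}$$
In $n$ variables the squared coefficients are $b_k(x)=\prod_ib_{k_i}(x_i)$. Applying (5.2) to one coordinate at a time shows that it holds for multi-indices too.

Let $\mu$ have mass $a$. By Hadamard's inequality and the concavity of the logarithm,
$$\ln\det(I+\Sigma_\mu)\le\sum_{k\ge0}\ln\Big(1+\int b_k\,d\mu\Big)\le\sum_{k\ge0}\Big[\ln(1+a\sigma_k)-\frac{a\sigma_k}{1+a\sigma_k}\Big]+\int\sum_{k\ge0}\frac{b_k}{1+a\sigma_k}\,d\mu .$$
The bracketed terms are nonnegative, so their sum may be extended to $k\ge-1$. Then (5.2) with $\alpha=a$ gives the right inequality of (5.1).

It remains to evaluate the sums. Let $N(z)$ count the $n$-tuples of positive integers with product at most $z$. The classical divisor estimates say that $N(z)\sim z(\ln z)^{n-1}/(n-1)!$, and that $N(z)\le z(1+\ln z)^{n-1}$ for $z\ge1$. With $v=\sqrt a/\pi^n$, dominated convergence gives
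$$S_n(a)=\int_0^\infty\frac{2N(vz)}{z(1+z^2)}\,dz\sim\frac{\pi v(\ln v)^{n-1}}{(n-1)!},$$
which is asymptotic to the claimed expression. The right side of (5.1) equals $\sum_{j\le n}\binom nj2^{n-j}S_j(a)$, with $S_0(a)=\ln(1+a)$. The terms with $j<n$ are of lower order. □

**Theorem 5.1:** *For $\mathrm{SMO}_{W,n}$, both $B(E)$ and $R(E)$ satisfy (2.2). Moreover $\lambda_E=\Theta(B(E))$.*

**Proof.** Put $K=(\ln E/(3\pi))^{n-1}/(n-1)!$. By Lemma 5.1, $\Gamma(a)\sim K\sqrt a$ whenever $a=E^{2/3+o(1)}$. The minimum of $EW^2/a+K\sqrt a$ is $3(EW^2K^2/4)^{1/3}$, attained at $a=(2EW^2/K)^{2/3}$. Thus $B(E)$ is at most $1+o(1)$ times this value.

The inequalities $EW^2/a_E\le B(E)$ and $\Gamma(a_E)\le B(E)$ now force $a_E=E^{2/3+o(1)}$. Hence $B(E)\sim3(EW^2K^2/4)^{1/3}$, which is (2.2). By Theorems 4.2 and 7.1, $R(E)\sim B(E)$.

Finally, $K\sqrt{a_E}=O(B)$ shows that $\lambda_E=E/a_E$ is at least a constant times $EK^2/B^2=\Theta(B)$. Lemma 4.2 gives $\lambda_E=O(B)$. □

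### 5.2 Smooth functions of a single variable

In one variable **TR** can be run exactly. We use the familiar device of storing partial eliminations along a chain in a balanced tree (compare [DGKP96]).

**Theorem 5.2:** *For $n=1$, trial $t$ of* **TR** *can be carried out deterministically in worst-case time $O(\log(t+1))$. Hence (2.2) is attained in this time, and so is (1.1) with its own choice of parameters.*

**Proof.** If $x_t=0$, predict 0. Otherwise let $0=\tau_0<\tau_1<\dots<\tau_k$ list 0 and the distinct instances so far, including $x_t$. Among functions with values $z_i$ at $\tau_i$, where $z_0=0$, the objective $F_t$ is minimized by linear interpolation. Up to a constant, its minimum is $\sum_iQ_i(z_{i-1},z_i)$, where
$$Q_i(z,z')=\lambda\frac{(z'-z)^2}{\tau_i-\tau_{i-1}}+\sum_{j<t:\ x_j=\tau_i}(z'-y_j)^2 .$$

Store the two parts of each $Q_i$ at the leaves of a balanced tree. At a node whose children hold $Q$ and $Q'$, store $\min_v[Q(z,v)+Q'(v,z')]$. This is again a quadratic polynomial in two variables, and it is computed in constant time. A new instance or label changes at most two leaves and $O(\log(t+1))$ nodes, rebalancing included.

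To predict, combine the $O(\log(t+1))$ nodes that cover the intervals to the left of $x_t$, and those that cover the intervals to its right. Set $z_0=0$ and, unless $x_t=\tau_k$, minimize over $z_k$. The result is the polynomial (4.1) up to a constant, from which $p_t$ and $\ell_t$ are read off. □

### 5.3 Smooth functions of several variables

For $n\ge2$ there is no such chain, and we use **LR**. Up to logarithmic factors, it retains $E^{1/3}$ instances, a flush costs $E^{2/3}$, and an instance below the threshold causes a flush with probability at most $E^{-2/3}$.

**Theorem 5.3:** *Fix $n$ and $W$. For all sufficiently large $E$ there is a randomized algorithm with the following properties on every fixed sequence $s$ in $[0,1]^n\times[-1,1]$.*

1. *If $L_W(s)\le E$, then its expected loss is at most $L_W(s)+(1+o(1))R(E)$.*
2. *For every $t$, its expected total time on the first $t$ trials is $O(t\log^{4n}(t+E))$.*

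**Proof.** Let $J_t=\lceil\log_2(2nW^2Et^2)\rceil$. Round each coordinate of $x_t$ down to a multiple of $2^{-J_t}$, and call the result $x'_t$. In the tensor Haar basis, $\chi_{x'_t}$ has at most $q_t=(J_t+1)^n$ nonzero coefficients, and they can be computed in time $O(q_t)$. Give these vectors to **LR**, with
$$\delta=(\ln E)^{-2/3},\qquad\lambda=\lambda_E,\qquad\nu=(1+\epsilon)\nu_E .$$
Write $B=B(E)$, and let $K$ be as in Theorem 5.1. Then $\lambda=\Theta(B)$, $\nu=\Theta(B/E)$ and $B^3=\Theta(EK^2)$. In particular, the parameters are admissible for large $E$.

*Loss.* We have $\|\chi_{x_t}-\chi_{x'_t}\|^2\le n2^{-J_t}$. So every $f\in\mathrm{SMO}_{W,n}$ satisfies $\sum_t(f(x_t)-f(x'_t))^2\le1/E$. By the triangle inequality, rounding raises $L_W$ by at most 3. Theorem 4.3 and Lemma 4.2 then bound the expected excess loss by
$$\frac{(1+5\delta)B+3}{1-(1+5\delta)\nu_E}=(1+o(1))B .$$

*Time.* Let $m_t$ and $\Omega_t$ be the number and the total weight of the instances retained in the first $t$ trials. Each weight is at most $\epsilon/\nu$, so $\Omega_t/\lambda\le a:=\epsilon m_t/(\lambda\nu)$. By (4.5), $\lambda_E\nu_Ea\le\Gamma(a)$.

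Lemmas 3.1 and 5.1 give $\Gamma(a)=O(\sqrt a\,\ln^{n-1}(e+a))$ uniformly in $a\ge0$. Since $\lambda_E\nu_E=\Theta(B^2/E)$, we get $a=O(K^2E^2/B^4)$. So on every run
$$m_t=O(K^2E/(\delta B^2))=O(B/\delta).$$
In particular $\Omega_t/\lambda$ is polynomially bounded in $E$, and (4.5) also gives $m_t^2=O(\delta^{-2}K^2\Omega_t/\lambda)$. Each trial adds at most 1 to $\Omega$ in expectation. Combining the two bounds on $m_t$,
$$\mathbf E\,m_t^3=O(B/\delta)\cdot O(\delta^{-2}K^2t/\lambda)=O(\delta^{-3}K^2t).$$

By Lemma 4.4, the flushes that retain an instance take expected total time $O(\delta^{-3}K^2q_t^2t)$. A trial with $h\le\nu$ causes a flush with probability at most $\nu/\epsilon$. Its expected flush time is therefore
$$O\Big(\frac{B}{\delta E}\cdot\frac{B^2q_t^2}{\delta^2}\Big)=O(\delta^{-3}K^2q_t^2).$$
All other work takes $O(q_t^2)$ per trial. Finally, $\delta^{-3}K^2q_t^2=O(\log^{4n}(t+E))$. □

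## 6 A comparison to earlier algorithms

On $\mathrm{SMO}_{W,n}$, the gradient descent algorithm of [CLW93] guarantees excess loss $O(\sqrt E)$ in time $O(tn)$ per trial. The kernel forecaster of [GKV04] is **TR** with $\nu=0$. Theorem 7.1 shows that, when tuned, it is asymptotically minimax as a function of the number of trials. Its bound does not improve when $E$ is small, however, and its standard implementation takes time of order $t^2$ in trial $t$.

Faster approximations of that forecaster are known. Suppose the effective dimension over $T$ trials is at most $(T/\lambda)^\gamma$. Jézéquel, Gaillard and Rudi [JGR19] obtain the optimal rate, up to logarithmic factors, in time about $T^{4\gamma/(1-\gamma^2)}$ per trial. This is a saving only for $\gamma<\sqrt2-1$, whereas our classes have $\gamma=1/2$ up to logarithms. Li and Liao [LL23] reach nearly optimal regret in time $o(T)$ per trial when the eigenvalues decay fast enough. These methods apply to general kernels, while **LR** needs sparse features.

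The chaining and wavelet algorithms of [GG15, LGW25] attain optimal or nearly optimal rates for isotropic Hölder and Besov classes. For those classes the exponent of the rate deteriorates as the number of variables grows.

## 7 Lower bounds

Rescale so that $X=1$. Let $\mu$ be a probability distribution on $D$ and let $V$ be a finite-dimensional subspace. Let $\Sigma\neq0$ be the second-moment operator of the projection on $V$ of an instance drawn from $\mu$. For $T\ge2$ put
$$H(\lambda)=\ln\det(I+T\Sigma/\lambda),\qquad d(\lambda)=-\lambda H'(\lambda)=\operatorname{tr}\big(T\Sigma(\lambda I+T\Sigma)^{-1}\big).$$

Fix $0<\epsilon<1/4$, and let $\varphi$ clip its argument to $[-\epsilon,\epsilon]$. Draw $\theta$ from the Gaussian distribution $N(0,I/\lambda)$ on $V$. Given $\theta$, draw $T$ independent examples with $x_t\sim\mu$, with $y_t\in\{-1,1\}$, and with conditional mean $\varphi((\theta,x_t))$ for $y_t$.

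The vector $\theta$ may lie far outside the ball of radius $W$. We show that any algorithm loses about $H(\lambda)$ more than the true conditional mean. We also show that a vector inside the ball, chosen with hindsight, loses about $d(\lambda)$ less than that mean. The first part is the van Trees argument [GL95], which was used for finite-dimensional regret in [GGHS19].

**Lemma 7.1:** *There is a constant $C_0=C_0(\epsilon,W)$ with the following property. If $\lambda\ge C_0\ln T$ and $d(\lambda)\le(1-2\epsilon)\lambda W^2$, then every algorithm satisfies*
$$\mathbf E[L_{\rm Alg}-L_W]\ge(1-2\epsilon)(H(\lambda)+d(\lambda))-5 .$$

**Proof.** All weight vectors below lie in $V$, so in formulas we identify an instance with its projection. The algorithm may use the whole instance. We may assume that its predictions lie in $[-1,1]$.

Put $z_t=(\theta,x_t)$, $e_t=y_t-\varphi(z_t)$ and $L_*=\sum_te_t^2$. Given $\theta$ and the instances, the $e_t$ are independent, with mean 0 and variance in $[1-\epsilon^2,1]$. For each fixed instance $x$,
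$$\mathbf P(|(\theta,x)|\ge\epsilon)\le2e^{-\lambda\epsilon^2/2}. \tag{7.1}$$

*The algorithm's loss.* We have $\mathbf E[L_{\rm Alg}-L_*]=\sum_t\mathbf E(\hat y_t-\varphi(z_t))^2$. Condition on $x_t=x$, and put $u=(\lambda I+(t-1)\Sigma)^{-1}x$. Differentiate the logarithm of the joint density of $\theta$ and the earlier examples with respect to $\theta$, in direction $u$. This gives
$$\Psi=-\lambda(\theta,u)+\sum_{i<t}\frac{y_i\,\varphi'(z_i)\,(u,x_i)}{1+y_i\varphi(z_i)} .$$
The terms are orthogonal, so
$$\mathbf E\Psi^2\le\lambda\|u\|^2+\frac{(t-1)(u,\Sigma u)}{1-\epsilon^2}\le\frac{(u,x)}{1-\epsilon^2}.$$
Integration by parts in $\theta$ gives $\mathbf E[(\hat y_t-\varphi(z_t))\Psi]=(u,x)\,\mathbf P(|z_t|<\epsilon)$. By the Cauchy–Schwarz inequality and (7.1), $\mathbf E(\hat y_t-\varphi(z_t))^2\ge(1-2\epsilon)(u,x)$ when $C_0$ is large. Average over $x$, and compare the sum over $t$ with an integral:
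$$\mathbf E[L_{\rm Alg}-L_*]\ge(1-2\epsilon)\sum_{t=1}^T\operatorname{tr}\big(\Sigma(\lambda I+(t-1)\Sigma)^{-1}\big)\ge(1-2\epsilon)H(\lambda). \tag{7.2}$$

*The comparison vector.* Write $d=d(\lambda)$, $M=(\lambda I+T\Sigma)^{-1}$ and $G=TM\Sigma=I-\lambda M$. Define
$$v_0=G\theta,\qquad v_t=v_{t-1}+e_tMx_t .$$
We show that $\|v_T\|\le W$ with high probability. First,
$$\operatorname{tr}(G^2)/\lambda+T\operatorname{tr}(M\Sigma M)=d/\lambda\le(1-2\epsilon)W^2. \tag{7.3}$$
The norm $\|v_0\|$ is a $\lambda^{-1/2}$-Lipschitz function of a standard Gaussian vector. So, except with probability $e^{-\lambda\epsilon^2W^2/18}$, it exceeds $(\operatorname{tr}(G^2)/\lambda)^{1/2}$ by at most $\epsilon W/3$. In that case $\|v_0\|^2\le\operatorname{tr}(G^2)/\lambda+\epsilon W^2$. Condition on such a $\theta$.

As long as $\|v_0\|,\dots,\|v_{t-1}\|\le W$, let
$$\Delta_t=\|v_t\|^2-\|v_{t-1}\|^2=2e_t(v_{t-1},Mx_t)+e_t^2\|Mx_t\|^2 ,$$
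and let $\Delta_t=0$ afterwards. Then $|\Delta_t|\le4W/\lambda+4/\lambda^2$, and the conditional mean of $\Delta_t$ is at most $\operatorname{tr}(M\Sigma M)$. The conditional second moments sum to at most
$$8W^2T\|M\Sigma M\|+8\lambda^{-2}T\operatorname{tr}(M\Sigma M)\le16W^2/\lambda .$$
If $\|v_t\|>W$ for some $t$, then by (7.3) the sum of the $\Delta_t$ exceeds the sum of their conditional means by at least $\epsilon W^2$.

Freedman's inequality [Fre75] states that a martingale starting at 0, with increments at most $b$ and total conditional variance at most $\sigma^2$, reaches $r>0$ with probability at most $\exp(-r^2/(2\sigma^2+2br))$. So the event above has probability at most $e^{-c\lambda}$, for some $c=c(\epsilon,W)>0$. Let $\mathcal G$ be the event that $\|v_T\|\le W$ and $|z_t|<\epsilon$ for all $t$. Using (7.1) and taking $C_0$ large, we get $\mathbf P(\mathcal G)\ge1-1/T$.

*The comparison vector's loss.* Let $v=v_T-\theta=M(\sum_te_tx_t-\lambda\theta)$, and let
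$$Z=\sum_t\big(2e_t(v,x_t)-(v,x_t)^2\big).$$
On $\mathcal G$ we have $L_*-L_W\ge L_*-L_{v_T}=Z$. Always $Z\le L_*\le4T$ and $L_W\le T$. Hence $\mathbf E[L_*-L_W]\ge\mathbf EZ-5$. Moreover,
$$\mathbf E\sum_te_t(v,x_t)=\sum_t\mathbf E\,e_t^2(x_t,Mx_t)\ge(1-\epsilon^2)d,$$
and
$$\mathbf E(v,x_t)^2\le\lambda\operatorname{tr}(M^2\Sigma)+(T-1)\operatorname{tr}(M\Sigma M\Sigma)+\mathbf E(x_t,Mx_t)^2\le\Big(1+\frac1\lambda\Big)\frac dT .$$
So $\mathbf EZ\ge(1-2\epsilon^2-1/\lambda)d\ge(1-2\epsilon)d$. Adding (7.2) completes the proof. □

**Lemma 7.2:** *Let $b=\inf_\lambda[\lambda W^2+H(\lambda)]$. For a suitable $\lambda$, every algorithm satisfies*
$$\mathbf E[L_{\rm Alg}-L_W]\ge(1-2\epsilon)^2b-O(\ln T).$$
*If $\dim V\le k$, then the error term is $O(\ln\ln T)$. The implied constants depend only on $\epsilon$, $W$ and, in the second case, $k$.*

**Proof.** Let $\lambda_0$ minimize $(1-2\epsilon)\lambda W^2+H(\lambda)$, and put $d_0=d(\lambda_0)$. Then $d_0=(1-2\epsilon)\lambda_0W^2$ and $H(\lambda_0)+d_0\ge(1-2\epsilon)b$. Take $\lambda=\max\{\lambda_0,\Lambda\}$, where $\Lambda=C_0\ln T$. Since $d$ is decreasing, Lemma 7.1 applies.

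If $\lambda=\lambda_0$, we are done. Otherwise $d_0\le\Lambda W^2$ and $H(\lambda_0)-H(\Lambda)\le d_0\ln(\Lambda/\lambda_0)$. Hence
$$H(\Lambda)\ge(1-2\epsilon)b-d_0\big(1+\ln(\Lambda W^2/d_0)\big).$$
The subtracted term is increasing in $d_0$ on $(0,\Lambda W^2]$, so it is at most $\Lambda W^2$. If $\dim V\le k$, then $d_0\le k$, and the term is $O(\ln\Lambda)$. □

**Theorem 7.1:** *Fix $D$ and $W$. For each $T$ there is a random choice of a distribution on $D\times\{-1,1\}$ such that, on $T$ independent examples from it, every algorithm satisfies*
$$\mathbf E[L_{\rm Alg}-L_W]\ge(1-o(1))B(T).$$
*Consequently $R(E)\ge(1-o(1))B(E)$.*

**Proof.** We may delete 0 from $D$. For a finitely supported probability measure $\mu$ on $D$, let
$$F(\mu,\lambda)=\lambda W^2+\ln\det(I+T\Sigma_\mu/\lambda).$$
This function is concave in $\mu$ and convex in $\lambda$. The sets $\{\lambda:F(\mu,\lambda)\le B(T)-1\}$ are compact, and by the definition of $B$ their intersection is empty. So finitely many of them already have empty intersection. Apply the minimax theorem [Sio58] on the convex hull of the corresponding measures. It yields a single $\mu$ with $\inf_\lambda F(\mu,\lambda)\ge B(T)-1$.

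Use Lemma 7.2, with $V$ the span of the support of $\mu$. If $D$ spans an infinite-dimensional space, then $\ln T=o(B(T))$ by Lemma 3.1. Otherwise $\dim V$ is bounded and $\ln\ln T=o(B(T))$. Since $\epsilon$ is arbitrary, the first claim follows.

For the second claim take $T=\lfloor E\rfloor$. Every generated sequence has $L_W\le T\le E$, and $B(T)\ge(T/E)B(E)$. □

**Theorem 7.2:** *For $\mathrm{SMO}_{W,n}$, Theorem 7.1 holds with instances distributed uniformly on $[0,1]^n$.*

**Proof.** Let $V$ be spanned by the first $N$ eigenfunctions of $\int\chi_x\otimes\chi_x\,dx$. As $N$ grows, the functions $\lambda W^2+H(\lambda)$ increase to a limit that is at least $\lambda W^2+S_n(T/\lambda)$. Their sublevel sets are compact, so their infima converge to the infimum of the limit. Since $S_n(a)\sim\Gamma(a)$, the computation in Theorem 5.1 shows that this infimum is at least $(1-o(1))B(T)$. Take $N$ large and apply Lemma 7.2. □

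In this construction the conditional mean of the label is a scaled Brownian sheet, truncated in its eigenfunction expansion and then clipped.

## 8 Discussion and conclusions

With bounded labels, the asymptotic cost of noise is determined by one concave function $\Gamma$ of the instance set, and an adversary gains only a lower-order term over independent sampling. The term $2WX\sqrt E$ of (1.1) is the case $\Gamma(a)=aX^2$, which holds for an infinite family of orthogonal instances of norm $X$. For the smooth classes of [FM91, CLW93], the cost is (2.2), and it can be attained in polylogarithmic time per trial.

Two limitations remain. First, (2.1) is asymptotic for fixed $D$, $W$ and $Y$, and we claim no uniformity in the number of variables in (2.2). Second, the proof of Lemma 4.3 requires the examples to be independent of the algorithm's random signs. We do not know whether, for $n\ge2$, a deterministic algorithm can attain even the order of (2.2) in polylogarithmic time per trial.
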